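\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{Accelerated Thresholding at the Optimal Sparsity Level\\ for Sparse and Low-Rank Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the problem of finding a $k$-sparse vector, or a matrix of rank at most $k$, whose loss matches that of the best point of sparsity or rank $s$ up to relative error $\varepsilon$. The loss may be nonconvex. It is assumed smooth and strongly convex only on points of sparsity or rank $O(k)$, with known constants whose ratio is $\kappa$. Earlier guarantees for thresholding methods require $k$ to be at least $(2\kappa-1)s$ and use a number of iterations linear in $\kappa$. We show that acceleration and the best possible sparsity can be attained together. For every fixed $\delta>0$, a single-loop extrapolated thresholding method reaches $k=\lceil(1+\delta)\kappa s\rceil$ with $O(\sqrt\kappa\log(\kappa/\varepsilon))$ gradient evaluations. A second method reaches $k=\lceil\kappa s\rceil$ with $O(\sqrt\kappa\log^2(\kappa/\varepsilon))$ evaluations and an absolute constant. Conversely, for fixed $c<\kappa$, small fixed $\varepsilon$ and large dimension, reaching $k\le cs$ takes a number of first-order queries exponential in $s$. Under the Small-Set Expansion Hypothesis, it is impossible in polynomial time even for explicit strongly convex quadratics. The complexity therefore jumps from accelerated to intractable exactly at $k/s=\kappa$.
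\end{abstract}

\section{Introduction}

Let $\V$ be $\R^n$ or a space of real matrices, and let $\|x\|_0$ denote the number of nonzero entries of a vector or the rank of a matrix. We consider the nonconvex problem
\begin{equation}\label{eq:problem}
f_s^\star:=\min\{f(x):x\in\V,\ \|x\|_0\le s\},
\end{equation}
where $f$ is differentiable. We assume that $f$ is $L$-smooth and $\mu$-strongly convex on sparse points only (Definition~\ref{def:rc}), and call $\kappa=L/\mu>1$ the restricted condition number. Since \eqref{eq:problem} is NP-hard, the standard goal is to match its value using a larger support:
\begin{equation}\label{eq:goal}
\|x\|_0\le k,\qquad f(x)\le f_s^\star+\varepsilon\Delta,\qquad\text{where }\Delta:=f(0)-f_s^\star,\quad 0<\varepsilon\le\tfrac12 .
\end{equation}
The ratio $k/s$ measures the quality of a method, and the number of gradient evaluations measures its speed.

Problem \eqref{eq:problem} covers sparse signal recovery, subset selection and low-rank matrix sensing. It also gives a benchmark for the regularized objective $f+\lambda\|\cdot\|_0$, each global minimizer of which solves \eqref{eq:problem} for some $s$. For regularized quadratics, Zhao, Wang, Ding and Peng \cite{ZWDP} added extrapolation to the proximal dogleg method of Zhou and Dai \cite{ZD}. They observed two benefits, faster convergence and better local minimizers. Their analysis concerns convergence to a critical point, and it quantifies neither benefit in terms of conditioning. Their observation raises the question treated here. \emph{How good a sparse solution can an efficient method guarantee, and can extrapolation deliver that solution at an accelerated rate?}

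\begin{table}[h]
\centering
\caption{Guarantees for \eqref{eq:goal}, with $\delta>0$ fixed. In each row $\kappa$ is measured at a sparsity level proportional to $k$, and the constant of proportionality depends on the row.}
\begin{tabular}{lll}
\toprule
\textbf{Algorithm} & \textbf{Sparsity $k$} & \textbf{Gradient evaluations}\\
\midrule
Hard thresholding \cite{JTK} & $O(\kappa^2s)$ & $O(\kappa\log(\kappa/\varepsilon))$\\
Optimal thresholding operators \cite{LB} & $(1+\delta)(2\kappa-1)s$ & $O(\kappa\log(\kappa/\varepsilon))$\\
Regularized hard thresholding \cite{AS22} & $O(\kappa s)$ & $O(\kappa\log(\kappa/\varepsilon))$\\
\textbf{ETC (Theorem \ref{thm:main})} & $\lceil(1+\delta)\kappa s\rceil$ & $O(\sqrt\kappa\log(\kappa/\varepsilon))$\\
\textbf{ETC-B (Theorem \ref{thm:critical})} & $\lceil\kappa s\rceil$ & $O(\sqrt\kappa\log^2(\kappa/\varepsilon))$\\
\textbf{Any method (Theorem \ref{thm:oracle})} & $cs$, for fixed $c<\kappa$ & exponential in $s$\\
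\bottomrule
\end{tabular}
\end{table}

The basic algorithm for \eqref{eq:problem} is iterative hard thresholding \cite{BD}. Jain, Tewari and Kar \cite{JTK} proved that it attains \eqref{eq:goal} with $k=O(\kappa^2s)$. Liu and Barber \cite{LB} studied all iterations that apply a sparsifying operator to a gradient step and return one of the iterates. They showed that the best operators work down to $k=(2\kappa-1)s$, and that below this level none works from every starting point. Axiotis and Sviridenko \cite{AS21,AS22} reached $k=O(\kappa s)$ by adaptive regularization, and conjectured that $O(\kappa^{1-\gamma}s)$ is intractable for every $\gamma>0$. Lin, Mirrokni and Woodruff \cite{LMW} proved this conjecture under the Small-Set Expansion Hypothesis. The iteration bounds in \cite{JTK,LB,AS22} are all linear in $\kappa$.

Acceleration is less well understood. Hard thresholding with momentum converges under restricted isometry type conditions \cite{KK}, and it can be tuned to accelerate once the support has been identified \cite{MM}. The closest result to ours is due to Lin and Xiao \cite{LX}. Building on the homotopy method of Xiao and Zhang \cite{XZ}, they solve $\ell_1$-regularized least squares at an accelerated rate governed by a restricted condition number. Their regularization parameter must dominate the noise, so the conclusion is recovery to statistical precision and not \eqref{eq:goal}. Continuation for nonconvex penalties, without acceleration, is analyzed in \cite{WLZ}. We know of no earlier method that attains \eqref{eq:goal} at an accelerated rate under restricted conditioning alone.

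The contributions of this paper are as follows.
\begin{itemize}
\item We give a single-loop method, Extrapolated Thresholding with Continuation (ETC). For every $k>\kappa s$, under restricted conditioning of order $2k+s$, it converges linearly with exponent $(1-\sqrt{\kappa s/k})^{3/2}/\sqrt\kappa$. The proof rests on a dichotomy. Either the accelerated iterates stay $k$-sparse, or the first step that threatens to overflow yields a $k$-sparse point with $f(x)\le f_s^\star$.
\item This exponent vanishes at $k=\kappa s$, but the problem does not become slow there. Under restricted conditioning of order $34k$, ETC combined with a bisection (ETC-B) reaches $k=\lceil\kappa s\rceil$ at the cost of one more logarithm. Both methods take $L$, $\mu$ and $s$ as input, and both apply to vectors and matrices.
\item We show that the factor $\kappa$ is exact. For fixed $c<\kappa$ and small fixed $\varepsilon$, reaching $k\le cs$ takes exponentially many first-order queries in high dimension. For explicit quadratics on $\R^n$ it is impossible in polynomial time under the hypothesis used in \cite{LMW}. This sharpens the barrier $\kappa^{1-\gamma}$ of that paper to $(1-\gamma)\kappa$.
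\end{itemize}

Several ingredients are borrowed. The energy estimate follows the usual analysis of accelerated methods \cite{Nes,BT}, and keeping iterates sparse by continuation is the idea of \cite{XZ,LX}. The penalty is the minimax concave penalty of Zhang \cite{Zhang}, whose role as a convex relaxation of $\ell_0$ is explained in \cite{DCL}. Moving a surrogate along a segment, and asking it to majorize only where it is used, was suggested by \cite{ZD,ZWDP}. Bisecting on a multiplier and combining the two bracketing solutions follows the pattern of Jain and Vazirani \cite{JV}.

Section~\ref{sec:prelim} fixes notation and recalls why hard thresholding gets trapped. Section~\ref{sec:main} presents and analyzes the two algorithms. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\sigma_1(x)\ge\sigma_2(x)\ge\cdots$ for the magnitudes of the entries of a vector, or the singular values of a matrix, padded with zeros. Put
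\[
\Sigma_k=\{x:\|x\|_0\le k\},\qquad \|x\|_1=\sum_i\sigma_i(x),\qquad T_r(x)=\sum_{i>r}\sigma_i(x).
\]
Hard thresholding $H_k$ keeps $\sigma_1,\dots,\sigma_k$ and sets the others to zero, breaking ties arbitrarily. Soft thresholding $S_\lambda$ replaces each $\sigma_i$ by $(\sigma_i-\lambda)_+$. Both preserve signs and positions, or singular vectors.

\begin{definition}[Restricted conditioning]\label{def:rc}
Let $0<\mu<L$. The function $f$ satisfies $\mathrm{RC}(K)$ if
\begin{equation}\label{eq:rc}
\frac\mu2\|x-y\|^2\le f(x)-f(y)-\ip{\nabla f(y)}{x-y}\le\frac L2\|x-y\|^2\qquad\text{for all }x,y\in\Sigma_K .
\end{equation}
\end{definition}

Nothing is assumed about the curvature elsewhere. For $f(x)=\frac12\|Ax-b\|^2$, condition \eqref{eq:rc} says that $\mu\le\|Ah\|^2\le L$ for all unit $h\in\Sigma_{2K}$.

We divide $f$ by $L$, so that \emph{from now on $L=1$ and $\mu=1/\kappa$}. Suppose that $x_0$, $x_1$ and $x=(1-\alpha)x_0+\alpha x_1$ lie in $\Sigma_K$, where $\alpha\in[0,1]$. Using the lower bound in \eqref{eq:rc} twice with base point $x$ gives
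\begin{equation}\label{eq:jensen}
f(x)\le(1-\alpha)f(x_0)+\alpha f(x_1)-\frac\mu2\alpha(1-\alpha)\|x_0-x_1\|^2 .
\end{equation}
For $K\ge s$, the function $f$ is coercive on the closed set $\Sigma_s$, so \eqref{eq:problem} has a minimizer $x^\star$.

\begin{lemma}[See \cite{HJ,Lewis}]\label{lem:spectral}
The following statements hold for vectors and for matrices.\\
(i) $\ip xy\le\sum_i\sigma_i(x)\sigma_i(y)$, and hence $\sum_i(\sigma_i(x)-\sigma_i(y))^2\le\|x-y\|^2$.\\
(ii) $\sigma_{i+r}(x+u)\le\sigma_i(x)$ for all $u\in\Sigma_r$.\\
(iii) $x\mapsto\|H_rx\|$ is a norm, and $x\mapsto\sum_ih(\sigma_i(x))$ is convex for every even convex $h$ with $h(0)=0$.
\end{lemma}

Write $g=\nabla f(0)$ and $\tau_0=\|H_sg\|/\sqrt s$. We assume $g\ne0$, since otherwise $0$ solves \eqref{eq:problem}. The $\sigma_i(g)$ are nonincreasing, and $f(-H_sg)\le f(0)-\frac12\|H_sg\|^2$. Therefore
\begin{equation}\label{eq:tau0}
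\tfrac12s\tau_0^2\le\Delta,\qquad\text{and}\qquad\sigma_r(g)\le\tau_0,\quad\|H_rg\|^2\le r\tau_0^2\quad\text{for all }r\ge s .
\end{equation}

\subsection{Hard Thresholding as Majorization-minimization}

A \emph{surrogate with center $w$} is a function $q(x)=\frac12\|x-w\|^2+\text{const}$. The basic example is
\[
q_y(x)=f(y)+\ip{\nabla f(y)}{x-y}+\tfrac12\|x-y\|^2,\qquad\text{with center }y-\nabla f(y).
\]
If $y\in\Sigma_K$, then $f\le q_y$ on $\Sigma_K$. A hard thresholding step minimizes $q_y$ over $\Sigma_k$.

This iteration has poor fixed points \cite{LB}. Let $f(x)=\frac\mu2\|x-c\|^2$, where $c$ has $k$ entries equal to $1$ and $s$ entries slightly smaller than $\kappa$. The vector that keeps the $k$ ones is a fixed point. Its value is about $\frac\mu2\kappa^2s$, whereas $f_s^\star\le\frac\mu2k$, so it fails when $k<\kappa^2s$. Extrapolation leaves fixed points unchanged and cannot repair this. We therefore iterate with a different operator, and use $H_k$ only to produce the output.

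\subsection{The Minimax Concave Penalty}

Fix $\nu\in(0,\mu]$ and $\lambda\ge0$. For $\tau\ge0$ define
\[
\phi_\tau(t)=\int_0^{|t|}(\tau-\nu a)_+\,da,\qquad P_\tau(x)=\sum_i\phi_\tau(\sigma_i(x)),
\]
and put $R_\tau=\lambda\|\cdot\|_1+P_\tau$ and $F_\lambda=f+\lambda\|\cdot\|_1$. The case $\lambda>0$ is needed only for Theorem~\ref{thm:critical}.

The function $\phi_\tau(t)$ is nondecreasing in $|t|$ and in $\tau$. It lies between $\tau|t|-\frac\nu2t^2$ and $\min\{\tau|t|,\tau^2/(2\nu)\}$. In particular,
\begin{equation}\label{eq:Pbound}
P_\tau(u)\le\frac{r\tau^2}{2\nu}+\tau T_r(u)\qquad\text{for every integer }r\ge0 .
\end{equation}
By Lemma~\ref{lem:spectral}(iii), $R_\tau+\frac\nu2\|\cdot\|^2$ is convex. Hence $q+R_\tau$ is $(1-\nu)$-strongly convex for any surrogate $q$ with center $w$. By Lemma~\ref{lem:spectral}(i), its minimizer $\prox_{R_\tau}(w)$ is obtained by replacing each $\sigma_i(w)$ with
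\begin{equation}\label{eq:prox}
\min\Big\{(\sigma_i(w)-\lambda)_+,\ \frac{(\sigma_i(w)-\lambda-\tau)_+}{1-\nu}\Big\}.
\end{equation}
This point lies in $\Sigma_k$ whenever $\sigma_{k+1}(w)\le\lambda+\tau$.

\section{Main Results}\label{sec:main}

The penalty charges an $s$-sparse point at most $s\tau^2/(2\nu)$. The first lemma shows that hard thresholding recovers $k\tau^2/2$ when the $(k+1)$-st entry of the center is at the threshold. For $\nu=\mu$, these two amounts balance exactly at $k=\kappa s$.

\begin{lemma}\label{lem:round}
Let $q$ be a surrogate with center $w$. Suppose that $0\le\tau'\le\tau$ and $\lambda+\tau'\le\sigma_{k+1}(w)\le\lambda+\tau$. Then $\hat x=S_\lambda H_kw$ satisfies
\[
q(\hat x)+\lambda\|\hat x\|_1+\frac k2\tau'^2\le q(x)+R_\tau(x)\qquad\text{for all }x\in\V .
\]
\end{lemma}

\begin{proof}
We may take $q(x)=\frac12\|x-w\|^2$. Put $a_i=\sigma_i(w)$ and $t_i=\sigma_i(x)$. By Lemma~\ref{lem:spectral}(i), the right side is at least $\sum_ic_i$, where $c_i=\frac12(t_i-a_i)^2+\lambda t_i+\phi_\tau(t_i)$. For $i>k$ we have $a_i\le\lambda+\tau$, so
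\[
c_i\ge\tfrac12a_i^2+(\lambda+\tau-a_i)t_i+\tfrac{1-\nu}2t_i^2\ge\tfrac12a_i^2 .
\]
For $i\le k$ we have $a_i-\lambda\ge\tau'$, and
\[
c_i=\lambda a_i-\tfrac12\lambda^2+\big[\tfrac12(a_i-\lambda-t_i)^2+\phi_\tau(t_i)\big].
\]
If $t_i\le\tau'$, the bracket is at least $\frac12(\tau'-t_i)^2+\tau't_i-\frac12t_i^2=\frac12\tau'^2$. If $t_i>\tau'$, it is at least $\phi_\tau(\tau')\ge\frac12\tau'^2$. The claim follows because
\[
q(\hat x)+\lambda\|\hat x\|_1=\sum_{i\le k}\big(\lambda a_i-\tfrac12\lambda^2\big)+\sum_{i>k}\tfrac12a_i^2 .\qedhere
\]
\end{proof}

An extrapolated step may jump over the window required in Lemma~\ref{lem:round}. The next lemma lets us move back along a segment without evaluating another gradient.

\begin{lemma}\label{lem:segment}
Assume $\mathrm{RC}(K)$. For $j=0,1$, let $y_j\in\Sigma_K$, $w_j=y_j-\nabla f(y_j)$ and $p_j\in\V$. For every $\alpha\in[0,1]$ there is a surrogate $q$ with center $(1-\alpha)w_0+\alpha w_1$ that has the following properties.\\
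(i) $f(x)\le q(x)$ whenever $\|x\|_0+\|p_0-p_1\|_0\le K$.\\
(ii) If $R+\frac\mu2\|\cdot\|^2$ is convex, then
\[
\inf(q+R)\le(1-\alpha)(q_{y_0}+R)(p_0)+\alpha(q_{y_1}+R)(p_1).
\]
\end{lemma}

\begin{proof}
Let $d=p_0-p_1$, and define
\[
q(x)=(1-\alpha)\,q_{y_0}(x+\alpha d)+\alpha\,q_{y_1}\big(x-(1-\alpha)d\big)-\frac\mu2\alpha(1-\alpha)\|d\|^2 .
\]
Its gradient is $x-(1-\alpha)w_0-\alpha w_1$, so it has the stated center.

In (i), the points $x$, $x+\alpha d$ and $x-(1-\alpha)d$ lie in $\Sigma_K$. The first is the convex combination of the other two with weights $1-\alpha$ and $\alpha$. Apply \eqref{eq:jensen}, and then $f\le q_{y_j}$.

For (ii), evaluate at $p=(1-\alpha)p_0+\alpha p_1$. Here $p+\alpha d=p_0$, $p-(1-\alpha)d=p_1$, and $R(p)\le(1-\alpha)R(p_0)+\alpha R(p_1)+\frac\mu2\alpha(1-\alpha)\|d\|^2$.
\end{proof}

\subsection{Algorithm Development}

Algorithm~\ref{alg:etc} takes extrapolated proximal steps while the threshold decreases geometrically. It stops as soon as more than $k$ entries exceed the next threshold.

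\medskip
\begin{algorithm}[H]
\caption{ETC$(k,\beta,\lambda,N)$: Extrapolated Thresholding with Continuation}\label{alg:etc}
\DontPrintSemicolon
\KwIn{sparsity $k\ge s$, $\beta\in(0,1)$, $\lambda\ge0$, iteration limit $N$.}
Set $\nu=\beta\mu$, $\theta=\sqrt{\frac{\mu-\nu}{1-\nu}}$, $\zeta=\frac{1-\theta}{1+\theta}$, $\tau_t=(1-\theta+\theta\beta)^{t/2}\tau_0$ and $x^{-1}=x^0=0$.\;
\For{$t=0,\dots,N-1$}{
$y^t=x^t+\zeta(x^t-x^{t-1})$ and $w^t=y^t-\nabla f(y^t)$.\;
\uIf{$\sigma_{k+1}(w^t)\le\lambda+\tau_{t+1}$}{$x^{t+1}=\prox_{R_{\tau_t}}(w^t)$.\;}
\uElseIf{$\sigma_{k+1}(w^t)\le\lambda+\tau_t$}{\Return $S_\lambda H_kw^t$.\;}
\Else{Choose $w$ on the segment $[w^{t-1},w^t]$ with $\sigma_{k+1}(w)=\lambda+\tau_t$, and \Return $S_\lambda H_kw$.\;}
}
\Return $x^N$.\;
\end{algorithm}
\medskip

The third branch is well defined. It cannot occur at $t=0$, by \eqref{eq:tau0}. For $t\ge1$, the previous iteration gave $\sigma_{k+1}(w^{t-1})\le\lambda+\tau_t$, so $w$ exists by continuity.

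At $k=\kappa s$ there is no surplus with which to pay for decreasing $\tau_t$. Algorithm~\ref{alg:etcb} therefore works with a larger support internally, and searches for a suitable $\ell_1$ weight. The search is steered by the continuous function
\[
\Gamma(w,\lambda)=\max\Big\{\sigma_{k+1}(w),\ \frac{T_s(S_\lambda w)}{2k}\Big\}-\lambda .
\]

\begin{algorithm}[H]
\caption{ETC-B: ETC with Bisection}\label{alg:etcb}
\DontPrintSemicolon
\KwIn{accuracy $\varepsilon\in(0,\frac12]$.}
Set $k=\lceil\kappa s\rceil$, $\xi=(\varepsilon/120)^2\kappa^{-5}$, $N=\lceil\sqrt{8\kappa}\ln(16/\xi)\rceil$, $\lambda_-=0$ and $\lambda_+=20\kappa^{3/2}\tau_0$.\;
Write $y(\lambda)=\mathrm{ETC}(16k,\frac12,\lambda,N)$ and $w(\lambda)=y(\lambda)-\nabla f(y(\lambda))$.\;
\While{$\lambda_+-\lambda_->\xi\tau_0/(72\kappa)$}{
$\lambda=(\lambda_-+\lambda_+)/2$.\;
If $\Gamma(w(\lambda),\lambda)\ge0$, set $\lambda_-=\lambda$. Otherwise set $\lambda_+=\lambda$.\;
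}
Choose a zero $(w,\lambda)$ of $\Gamma$ on the segment from $(w(\lambda_-),\lambda_-)$ to $(w(\lambda_+),\lambda_+)$.\;
\Return $H_kw$.\;
\end{algorithm}

\begin{remark}
We count gradient evaluations, and neither algorithm uses function values. The remaining work is one sorting or singular value decomposition per gradient, and one scalar equation at the end of each run. We assume that these are carried out exactly.
\end{remark}

\subsection{Convergence Rate Analysis}

We first compare the output of ETC with a point $u$ that need not be $s$-sparse. Both theorems use this comparison.

\begin{proposition}\label{prop:etc}
Let $u\in\V$, $\eta\ge0$ and an integer $r\ge s$ satisfy
\begin{equation}\label{eq:budget}
\frac{r\tau^2}{2\nu}+\tau T_r(u)\le\frac{\beta k}2\tau^2+\eta\qquad\text{for all }\tau\ge0 .
\end{equation}
Assume $\mathrm{RC}(K)$ with $K\ge2k+\|u\|_0$. Then the output $\hat x$ of $\mathrm{ETC}(k,\beta,\lambda,N)$ lies in $\Sigma_k$, and
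\[
F_\lambda(\hat x)\le F_\lambda(u)+\eta+\frac k2\tau_0^2\exp\Big(-\frac{(1-\beta)^{3/2}N}{\sqrt\kappa}\Big).
\]
If the algorithm returns from inside the loop, the last term can be omitted.
\end{proposition}

\begin{proof}
Write $F=F_\lambda$ and $\Psi_t=q_{y^t}+R_{\tau_t}$, and set
\[
z^t=x^{t-1}+\frac{x^t-x^{t-1}}\theta,\qquad p^t=(1-\theta)x^t+\theta u .
\]
We show by induction that every generated iterate satisfies $x^t\in\Sigma_k$ and
\begin{equation}\label{eq:invariant}
\mathcal E_t:=F(x^t)+P_{\tau_t}(x^t)-F(u)+\frac{\mu-\nu}2\|z^t-u\|^2\le\frac k2\tau_t^2+\eta .
\end{equation}
In particular $y^t\in\Sigma_{2k}$, so \eqref{eq:rc} is available at $y^t$.

\emph{Step 1: the initial point.} By \eqref{eq:rc}, Lemma~\ref{lem:spectral}(i) and \eqref{eq:tau0},
\[
\mathcal E_0\le-\ip gu-\frac\nu2\|u\|^2\le\sum_i\Big(\sigma_i(g)\sigma_i(u)-\frac\nu2\sigma_i(u)^2\Big)\le\frac{r\tau_0^2}{2\nu}+\tau_0T_r(u).
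\]
Now \eqref{eq:budget} gives \eqref{eq:invariant} for $t=0$.

\emph{Step 2: a bound on the surrogate.} Suppose that the claim holds up to index $t$. The definition of $\zeta$ gives $(1+\theta)y^t=x^t+\theta z^t$, and so
\[
y^t-p^t=\theta\big[\theta(y^t-u)+(1-\theta)(z^t-u)\big].
\]
Since $(1-\nu)\theta^2=\mu-\nu$, convexity of the squared norm yields
\begin{equation}\label{eq:kinetic}
\frac{1-\nu}2\|y^t-p^t\|^2\le\frac{\mu-\nu}2\Big(\theta\|y^t-u\|^2+(1-\theta)\|z^t-u\|^2\Big).
\end{equation}
The function $\ell(x)=\Psi_t(x)-\frac{1-\nu}2\|x-y^t\|^2$ is convex on $\V$. By \eqref{eq:rc}, it satisfies
\[
\ell(x)\le F(x)+P_{\tau_t}(x)-\frac{\mu-\nu}2\|x-y^t\|^2\qquad\text{for }x\in\Sigma_K .
\]
Insert this bound into $\ell(p^t)\le(1-\theta)\ell(x^t)+\theta\ell(u)$, and add \eqref{eq:kinetic}. The terms in $\|y^t-u\|^2$ cancel, which leaves
\begin{equation}\label{eq:psi}
\Psi_t(p^t)\le F(u)+(1-\theta)\mathcal E_t+\theta P_{\tau_t}(u)\le F(u)+\frac k2\tau_{t+1}^2+\eta .
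\end{equation}
The second inequality uses \eqref{eq:invariant}, \eqref{eq:Pbound}, \eqref{eq:budget} and $\tau_{t+1}^2=(1-\theta+\theta\beta)\tau_t^2$. Note that \eqref{eq:psi} holds whichever branch is taken.

\emph{Step 3: the first branch.} By \eqref{eq:prox}, $x^{t+1}\in\Sigma_k$. This point minimizes the $(1-\nu)$-strongly convex function $\Psi_t$, and $x^{t+1}-p^t=\theta(z^{t+1}-u)$. Hence
\begin{equation}\label{eq:descent}
\Psi_t(x^{t+1})+\frac{\mu-\nu}2\|z^{t+1}-u\|^2\le\Psi_t(p^t).
\end{equation}
We have $f(x^{t+1})\le q_{y^t}(x^{t+1})$ and $P_{\tau_{t+1}}\le P_{\tau_t}$. Thus \eqref{eq:psi} and \eqref{eq:descent} give \eqref{eq:invariant} for $t+1$.

If this branch is always taken, then $F(x^N)\le F(u)+\eta+\frac k2\tau_N^2$. The stated bound follows from $\tau_N^2\le e^{-\theta(1-\beta)N}\tau_0^2$ and $\theta\ge\sqrt{(1-\beta)/\kappa}$.

\emph{Step 4: the second branch.} Apply Lemma~\ref{lem:round} with $\tau=\tau_t$ and $\tau'=\tau_{t+1}$. Since $f(\hat x)\le q_{y^t}(\hat x)$, we get $F(\hat x)+\frac k2\tau_{t+1}^2\le\Psi_t(p^t)$. By \eqref{eq:psi}, $F(\hat x)\le F(u)+\eta$.

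\emph{Step 5: the third branch.} Put $B=F(u)+\frac k2\tau_t^2+\eta$. Then $\Psi_t(p^t)\le B$ by \eqref{eq:psi}. Inequalities \eqref{eq:psi} and \eqref{eq:descent} at index $t-1$ also give
\[
(q_{y^{t-1}}+R_{\tau_t})(x^t)\le\Psi_{t-1}(x^t)\le B .
\]
Apply Lemma~\ref{lem:segment} with $(y_0,p_0)=(y^{t-1},x^t)$ and $(y_1,p_1)=(y^t,p^t)$, noting that $\|x^t-p^t\|_0\le k+\|u\|_0$. We obtain a surrogate $q$ with center $w$ such that $f\le q$ on $\Sigma_k$ and $\inf(q+R_{\tau_t})\le B$. Lemma~\ref{lem:round} with $\tau=\tau'=\tau_t$ now gives $F(\hat x)\le B-\frac k2\tau_t^2=F(u)+\eta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k>\kappa s$, and assume $\mathrm{RC}(2k+s)$. Then $\mathrm{ETC}(k,\sqrt{\kappa s/k},0,N)$ evaluates at most $N$ gradients, all at points of $\Sigma_{2k}$, and returns $\hat x\in\Sigma_k$ with
\[
f(\hat x)-f_s^\star\le\frac ks\,\Delta\,\exp\Big(-\Big(1-\sqrt{\kappa s/k}\Big)^{3/2}\frac N{\sqrt\kappa}\Big).
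\]
In particular, if $0<\delta\le1$ and $k=\lceil(1+\delta)\kappa s\rceil$, then \eqref{eq:goal} holds for $N=\lceil8\delta^{-3/2}\sqrt\kappa\ln(3\kappa/\varepsilon)\rceil$.
\end{theorem}

\begin{proof}
For $\beta=\sqrt{\kappa s/k}$ we have $s/\nu=\beta k$. Thus \eqref{eq:budget} holds with $u=x^\star$, $r=s$ and $\eta=0$. Apply Proposition~\ref{prop:etc} and \eqref{eq:tau0}. For the last statement, use $k/s\le3\kappa$ and $1-\beta\ge1-(1+\delta)^{-1/2}\ge\delta/4$.
\end{proof}

\begin{remark}
Suppose that some nonzero $u\in\Sigma_s$ has $\nabla f(u)=0$, as in noiseless sensing. Then $f(u)=f_s^\star$ and $\Delta\le\frac12\|u\|^2$. Conditions \eqref{eq:goal} and \eqref{eq:rc} then give the recovery bound $\|\hat x-u\|/\|u\|\le\sqrt{\kappa\varepsilon}$.
\end{remark}

We now remove the margin $\delta$. A sparse method can minimize $F_\lambda$ only up to an error that depends on the tail of the solution. The proof shows that the $\ell_1$ penalty on this same tail pays for the error.

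\begin{theorem}\label{thm:critical}
Let $k=\lceil\kappa s\rceil$, and assume $\mathrm{RC}(34k)$. Then ETC-B returns a point satisfying \eqref{eq:goal} after at most $C\sqrt\kappa\ln^2(\kappa/\varepsilon)$ gradient evaluations, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
ETC is run $O(\ln(\kappa/\varepsilon))$ times, with $N=O(\sqrt\kappa\ln(\kappa/\varepsilon))$ in each run. This gives the count. Put $D=\sqrt k\,\tau_0$. Since $k\le2\kappa s$, \eqref{eq:tau0} gives $D^2\le4\kappa\Delta$.

\emph{Step 1: the inner runs.} These have $\nu=\mu/2$. For $r=2s$, the left side of \eqref{eq:budget} is
\[
2\kappa s\tau^2+\tau T_{2s}(u)\le4k\tau^2+\frac{T_{2s}(u)^2}{8k}.
\]
This is \eqref{eq:budget} with sparsity $16k$ and $\beta=\frac12$. Proposition~\ref{prop:etc} and the choice of $N$ show that $y(\lambda)\in\Sigma_{16k}$ and
\begin{equation}\label{eq:inner}
F_\lambda(y(\lambda))\le F_\lambda(u)+\frac{T_{2s}(u)^2}{8k}+\frac\xi2D^2\qquad\text{for all }u\in\Sigma_{2k}.
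\end{equation}

\emph{Step 2: the bracket.} By \eqref{eq:rc} and \eqref{eq:tau0}, for $j\in\{16,17\}$ and $x\in\Sigma_{jk}$,
\begin{equation}\label{eq:coercive}
f(x)\ge f(0)-\sqrt j\,D\|x\|+\frac\mu2\|x\|^2\ge f(0)-\frac j2\kappa D^2 .
\end{equation}
Let $y=y(\lambda)$. Taking $u=0$ in \eqref{eq:inner} gives $f(y)\le f(0)+\frac12D^2$. The first inequality of \eqref{eq:coercive} then yields
\begin{equation}\label{eq:ybound}
\|y\|\le9\kappa D,\qquad\|y\|_1\le4\sqrt k\,\|y\|\le36\kappa k\tau_0 .
\end{equation}
The point $y'=y-H_s\nabla f(y)$ lies in $\Sigma_{17k}$, so $\frac12\|H_s\nabla f(y)\|^2\le f(y)-f(y')\le9\kappa D^2$. It follows that $\|H_sw(\lambda)\|\le14\kappa D$, and
\[
\sigma_{s+1}(w(\lambda))\le\frac{14\kappa D}{\sqrt s}\le20\kappa^{3/2}\tau_0 .
\]
Hence $\Gamma\le0$ at the initial $\lambda_+$. Clearly $\Gamma\ge0$ at $\lambda_-=0$. Bisection preserves both signs, so the final zero $(w,\lambda)$ exists.

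\emph{Step 3: the final surrogate.} Write $y_\pm=y(\lambda_\pm)$ for the final bracket, and let $\alpha$ be the position of $(w,\lambda)$ on the segment. Apply Lemma~\ref{lem:segment} with $y_0=p_0=y_-$ and $y_1=p_1=y_+$. It gives a surrogate $q$ with center $w$ such that $f\le q$ on $\Sigma_k$ and
\begin{align*}
E:=\min(q+\lambda\|\cdot\|_1)&\le(1-\alpha)F_\lambda(y_-)+\alpha F_\lambda(y_+)\\
&\le(1-\alpha)F_{\lambda_-}(y_-)+\alpha F_{\lambda_+}(y_+)+(\lambda_+-\lambda_-)\|y_-\|_1 .
\end{align*}
The last term is at most $\frac\xi2D^2$, by \eqref{eq:ybound} and the stopping rule. Since $F_\lambda(u)$ is affine in $\lambda$, \eqref{eq:inner} gives
\begin{equation}\label{eq:E}
E\le F_\lambda(u)+\frac{T_{2s}(u)^2}{8k}+\xi D^2\qquad\text{for all }u\in\Sigma_{2k}.
\end{equation}
The minimum $E$ is attained at $p=S_\lambda w$. Put $m=T_s(p)$. The equation $\Gamma(w,\lambda)=0$ means that
\begin{equation}\label{eq:cross}
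\sigma_{k+1}(w)\le\lambda\quad\text{and}\quad m\le2k\lambda,\quad\text{with equality in at least one.}
\end{equation}
In particular $p\in\Sigma_k$, so $F_\lambda(p)\le E$.

\emph{Step 4: comparison with $x^\star$.} For $a\in(0,1)$, take $u=(1-a)p+ax^\star\in\Sigma_{2k}$. By Lemma~\ref{lem:spectral}(ii), $T_{2s}(u)\le m$. Put $d=\|p-x^\star\|$ and $e=m^2/(8k)+\xi D^2$. Then \eqref{eq:E} and \eqref{eq:jensen} give
\[
E\le(1-a)E+aF_\lambda(x^\star)-\frac\mu2a(1-a)d^2+e .
\]
By Lemma~\ref{lem:spectral}(i) and the Cauchy--Schwarz inequality,
\[
\|x^\star\|_1-\|p\|_1=\sum_{i\le s}\big(\sigma_i(x^\star)-\sigma_i(p)\big)-m\le\sqrt s\,d-m .
\]
Substitute $E=q(p)+\lambda\|p\|_1$, divide by $a$, and maximize over $d$ using $s/\mu\le k$. This gives
\[
q(p)-f_s^\star\le-\lambda m+\lambda\sqrt s\,d-\frac\mu2(1-a)d^2+\frac ea\le-\lambda m+\frac{k\lambda^2}{2(1-a)}+\frac ea .
\]
The infimum over $a$ of the last two terms is $\frac k2\lambda^2+\lambda\sqrt{2ke}+e$. Also $\sqrt{2ke}\le\frac m2+\sqrt{2k\xi}\,D$. Therefore
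\begin{equation}\label{eq:square}
q(p)-f_s^\star\le\frac k2\Big(\lambda-\frac m{2k}\Big)^2+\lambda\sqrt{2k\xi}\,D+\xi D^2 .
\end{equation}

\emph{Step 5: hard thresholding.} Since $\sigma_{k+1}(w)\le\lambda$,
\[
f(H_kw)\le q(H_kw)=q(p)-\frac12\sum_{i\le k}\min\{\sigma_i(w),\lambda\}^2 .
\]
We now use \eqref{eq:cross}. If $m=2k\lambda$, the first term on the right of \eqref{eq:square} vanishes. If $\sigma_{k+1}(w)=\lambda$, the amount subtracted from $q(p)$ is $\frac k2\lambda^2$. This is at least that first term, because $0\le m\le2k\lambda$. In both cases, using $\lambda\sqrt k\le20\kappa^{3/2}D$,
\[
f(H_kw)-f_s^\star\le\lambda\sqrt{2k\xi}\,D+\xi D^2\le30\kappa^{3/2}\sqrt\xi\,D^2\le120\kappa^{5/2}\sqrt\xi\,\Delta=\varepsilon\Delta .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:plain}
The improvement from $2\kappa-1$ to $\kappa$ does not depend on using a larger restricted order. Assume only $\mathrm{RC}(k)$ with $k\ge\kappa s$, and take $\nu=s/k$ and $\lambda=0$. Starting from $y^0=0$, let $w^t=y^t-\nabla f(y^t)$ and $y^{t+1}=\prox_{P_\tau}(w^t)\in\Sigma_k$, where $\tau=\sigma_{k+1}(w^t)$. We have $P_\tau(x^\star)\le\frac k2\tau^2$. Lemma~\ref{lem:round} and the strong convexity of $q_{y^t}+P_\tau$ then give
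\[
f(H_kw^t)+\frac{1-\nu}2\|y^{t+1}-x^\star\|^2\le q_{y^t}(x^\star)\le f_s^\star+\frac{1-\mu}2\|y^t-x^\star\|^2 .
\]
Since $\nu\le\mu$, summation yields $\min_{t<N}f(H_kw^t)\le f_s^\star+\|x^\star\|^2/(2N)$. The lower bound of \cite{LB} does not apply, because the returned point is not an iterate.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

The factor $\sqrt\kappa$ is necessary for a classical reason. For $\kappa\ge2$, small $\varepsilon$ and sufficiently large $s$, deterministic first-order methods need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ queries in the worst case to minimize a function $h:\R^s\to\R$ of condition number $\kappa$ to relative error $\varepsilon$ \cite{NY}. For $f(x)=h(x_1,\dots,x_s)+\frac12\sum_{i>s}x_i^2$, attaining \eqref{eq:goal} solves that problem, whatever $k$ is. Thus, for fixed $\delta$ and $\varepsilon\le1/\kappa$, Theorem~\ref{thm:main} is optimal among deterministic methods up to a constant factor.

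It remains to show that the sparsity factor $\kappa$ is necessary. Both constructions below have $f(0)=0$, so \eqref{eq:goal} requires $f(x)\le(1-\varepsilon)f_s^\star$.

\subsection{Black-box Losses}

\begin{theorem}\label{thm:oracle}
Let $1\le c<\kappa$. There are $\varepsilon,\gamma,d_0>0$, depending only on $c$ and $\kappa$, with the following property. Let $n=sd$ for an integer $d\ge d_0$, let $\V=\R^n$ or $\R^{n\times n}$, and let $k\le cs$. Suppose that a randomized algorithm queries values and gradients at $N$ arbitrary points, and attains \eqref{eq:goal} with probability at least $\frac12$ for every globally $1$-smooth and $\kappa^{-1}$-strongly convex $f$. Then $N+1\ge\frac12d^{\gamma s}$.
\end{theorem}

\begin{proof}
We hide a random sparse direction of low curvature. First let $\V=\R^n$. Split the coordinates into $s$ groups of size $d$, and let $J$ contain one independent uniform element of each group. Put $v=\one_J/\sqrt s$. For $b\in(0,1-\mu)$ define
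\[
f_0(x)=\frac{1-b}2\|x\|^2-\ip\one x,\qquad\psi(x)=\frac12\big(\ip vx-b\|x\|\big)_+^2,\qquad f=f_0-(1-b-\mu)\psi .
\]

The function $\psi$ is $C^1$. It vanishes, together with its gradient, outside the open convex cone $C_J=\{x:\ip vx>b\|x\|\}$. Inside the cone, with $\bar x=x/\|x\|$,
\[
\nabla^2\psi(x)=(v-b\bar x)(v-b\bar x)^\top-b\big(\ip v{\bar x}-b\big)(I-\bar x\bar x^\top).
\]
There $\|v-b\bar x\|\le1$, so the eigenvalues lie in $[-b,1]$. Every line meets $C_J$ in an interval. Integrating along lines shows that $f$ is $1$-smooth and $\mu$-strongly convex.

Minimizing along $v$ gives $f_s^\star\le-s/(2\mu_b)$, where $\mu_b=(1-b)-(1-b-\mu)(1-b)^2$ tends to $\mu$ as $b\to0$. On $\Sigma_k\setminus C_J$ we have $\ip\one x\le\sqrt k\,\|x\|$, so $f=f_0\ge-cs/(2(1-b))$. Choose $b$ and $\varepsilon$ so small that $(1-\varepsilon)/\mu_b>c/(1-b)$. Every successful output then lies in $C_J$.

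Fix a unit vector $x$, and let $B=\{i:|x_i|>b/(2\sqrt s)\}$. Then $|B|\le4s/b^2$ and $\ip vx\le\sqrt{|J\cap B|/s}+b/2$. So $x\in C_J$ forces $|J\cap B|>b^2s/4$. The variable $|J\cap B|$ is a sum of independent Bernoulli variables, and its mean is at most $4s/(b^2d)$. For $d\ge d_0:=(48/b^4)^2$, the Chernoff bound gives
\[
\Pr[x\in C_J]\le\Big(\frac{48}{b^4d}\Big)^{b^2s/4}\le d^{-\gamma s},\qquad\gamma:=\frac{b^2}8 .
\]
Now fix the random seed and run the algorithm on $f_0$. Its queries and its output do not depend on $J$. Except with probability $(N+1)d^{-\gamma s}$, they all avoid $C_J$. In that event the run on $f$ is identical, and it fails.

For matrices, read $\one$ and $v$ as diagonal matrices. The inequality $\operatorname{tr}x\le\sqrt k\,\|x\|$ holds on $\Sigma_k$, and $B$ is defined from the diagonal of $x$. The rest is unchanged.
\end{proof}

\subsection{Explicit Quadratic Losses}

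The methods of \cite{ZD,ZWDP} know the Hessian and its inverse, so a query bound does not cover them. For such methods we use the Small-Set Expansion Hypothesis \cite{RS,RST}, in the form stated in \cite[Hypothesis 2.1]{LMW}.

The input is a rational symmetric stochastic $n\times n$ matrix $W$. The hypothesis asserts that for every $\eta\in(0,\frac12)$ there is $\rho\in(0,\eta]$ such that, for $s=\rho n$, no randomized polynomial-time algorithm distinguishes the following cases with probability $\frac23$.
\begin{itemize}
\item YES: some set $J$ of size $s$ has $\one_J^\top W\one_J\ge(1-\eta)s$.
\item NO: every set $J$ of size $s$ has $\one_J^\top W\one_J\le\eta s$.
\end{itemize}
Our objective is modeled on the Laplacian quadratic of \cite{LMW}. To obtain the exact constant, we square $W$ and use a different argument in the NO case.

\begin{theorem}\label{thm:sse}
Assume the Small-Set Expansion Hypothesis, and let $1\le c<\kappa$ with $\kappa$ rational. There is $\varepsilon>0$ such that no randomized polynomial-time algorithm attains \eqref{eq:goal} with $k=\lfloor cs\rfloor$ and probability $\frac23$ on all inputs $(M,s)$. Here $f(x)=\frac12x^\top Mx-\ip\one x$ on $\R^n$, and $M$ is rational with $\kappa^{-1}I\preceq M\preceq I$.
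\end{theorem}

\begin{proof}
Take $M=I-(1-\mu)W^2$, whose spectrum lies in $[\mu,1]$. We may assume $s\ge2$. In the YES case, the Cauchy--Schwarz inequality gives $\|W\one_J\|^2\ge(1-2\eta)s$, so
\begin{equation}\label{eq:yes}
f_s^\star\le f(\kappa\one_J)\le-\frac{\kappa s}2+\eta\kappa^2s .
\end{equation}

Consider the NO case. Since $W$ has nonnegative entries, $\one_A^\top W\one_B\le\eta s$ whenever $|A|,|B|\le\lfloor s/2\rfloor$. Splitting larger sets into such pieces, and using $\lfloor s/2\rfloor\ge s/3$, we obtain
\[
\one_A^\top W\one_B\le16ab\,\eta s\qquad\text{if }|A|\le as,\quad|B|\le bs,\quad a,b\ge1 .
\]
Let $x\in\Sigma_k$ have support $B$ and satisfy $f(x)\le0$. Then $\frac\mu2\|x\|^2\le\sqrt k\,\|x\|$, so $\|x\|^2\le4\kappa^3s$. The vector $h=W\one_B$ has entries in $[0,1]$ that sum to at most $\kappa s$. Thus $A=\{i:h_i>\sqrt\eta\}$ has at most $\kappa s/\sqrt\eta$ elements, and
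\[
\|h\|^2\le\sqrt\eta\,\kappa s+\one_A^\top W\one_B\le17\kappa^2\sqrt\eta\,s .
\]
Write $x=x'+x''$, where $x'$ holds the entries of magnitude greater than $\eta^{-1/8}$. Then
\[
\|x'\|_1\le\eta^{1/8}\|x\|^2,\qquad\|Wx''\|\le\eta^{-1/8}\|h\|\le\sqrt{17s}\,\kappa\eta^{1/8}.
\]
Since $W$ is a contraction, $\|Wx\|^2\le\|x'\|^2+3\|x\|\|Wx''\|$. Consequently
\begin{equation}\label{eq:no}
f(x)\ge\Big(\frac12\|x''\|^2-\|x''\|_1\Big)-\|x'\|_1-\frac32\|x\|\|Wx''\|\ge-\frac{cs}2-17\kappa^3\eta^{1/8}s .
\end{equation}
This lower bound also holds when $f(x)>0$.

Choose $\varepsilon$ with $(1-\varepsilon)\kappa>c$. For small $\eta$, the right side of \eqref{eq:no} exceeds $1-\varepsilon$ times the right side of \eqref{eq:yes}. Evaluating $f$ at the output of the algorithm would then distinguish the two cases.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under restricted conditioning with known constants, the best $s$-sparse value can be matched with $\lceil\kappa s\rceil$ nonzeros at an accelerated rate, and the same holds for rank. Any fixed smaller ratio needs exponentially many first-order queries. Under the Small-Set Expansion Hypothesis, full knowledge of a quadratic loss does not lower the ratio in the vector case. In this worst-case sense, extrapolation gives its full speedup at no cost in solution quality, while Newton directions cannot improve the quality further.

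These results concern the two new algorithms, and not the dogleg methods of \cite{ZD,ZWDP}. We have not run numerical experiments. Three questions remain open: whether the second logarithm in Theorem~\ref{thm:critical} can be removed, whether acceleration at $k=\lceil\kappa s\rceil$ is possible under $\mathrm{RC}(k)$ alone, and whether Theorem~\ref{thm:sse} can be strengthened to NP-hardness.

\begin{thebibliography}{99}
\bibitem{AS21} K. Axiotis, M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, J. Mach. Learn. Res. 22 (2021).
\bibitem{AS22} K. Axiotis, M. Sviridenko, Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime, in: ICML, 2022.
\bibitem{BT} A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009).
\bibitem{BD} T. Blumensath, M. E. Davies, Iterative hard thresholding for compressed sensing, Appl. Comput. Harmon. Anal. 27 (2009).
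\bibitem{DCL} H. Dong, K. Chen, J. Linderoth, Regularization vs.\ relaxation: a conic optimization perspective of statistical variable selection, arXiv:1510.06083 (2015).
\bibitem{HJ} R. A. Horn, C. R. Johnson, Topics in Matrix Analysis, Cambridge University Press, 1991.
\bibitem{JV} K. Jain, V. V. Vazirani, Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation, J. ACM 48 (2001).
\bibitem{JTK} P. Jain, A. Tewari, P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, in: NeurIPS, 2014.
\bibitem{KK} R. Khanna, A. Kyrillidis, IHT dies hard: provable accelerated iterative hard thresholding, in: AISTATS, 2018.
\bibitem{Lewis} A. S. Lewis, The convex analysis of unitarily invariant matrix functions, J. Convex Anal. 2 (1995).
\bibitem{LMW} H. Lin, V. Mirrokni, D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588 (2026).
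\bibitem{LX} Q. Lin, L. Xiao, An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization, Comput. Optim. Appl. 60 (2015).
\bibitem{LB} H. Liu, R. F. Barber, Between hard and soft thresholding: optimal iterative thresholding algorithms, Inf. Inference 9 (2020).
\bibitem{MM} S. Mukhopadhyay, D. Mukherjee, Consecutive support matching induced parameter tuning accelerates momentum iterative hard thresholding, arXiv:2606.09382 (2026).
\bibitem{NY} A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{Nes} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
\bibitem{RS} P. Raghavendra, D. Steurer, Graph expansion and the unique games conjecture, in: STOC, 2010.
\bibitem{RST} P. Raghavendra, D. Steurer, M. Tulsiani, Reductions between expansion problems, in: CCC, 2012.
\bibitem{WLZ} Z. Wang, H. Liu, T. Zhang, Optimal computational and statistical rates of convergence for sparse nonconvex learning problems, Ann. Statist. 42 (2014).
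\bibitem{XZ} L. Xiao, T. Zhang, A proximal-gradient homotopy method for the sparse least-squares problem, SIAM J. Optim. 23 (2013).
\bibitem{Zhang} C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, Ann. Statist. 38 (2010).
\bibitem{ZWDP} F. Zhao, Q. Wang, M. Ding, Z. Peng, Accelerated proximal dogleg majorization for sparse regularized quadratic optimization problem, arXiv:2509.00504 (2025).
\bibitem{ZD} Y. Zhou, W. Dai, Proximal dogleg opportunistic majorization for nonconvex and nonsmooth optimization, arXiv:2402.19176 (2024).
\end{thebibliography}

\end{document}
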